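# A formula for mean integrated squared error of hard-thresholded wavelet density estimators across the range of their smoothing parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Patil (1995) obtained a two-term asymptotic formula for the mean integrated squared error (MISE) of a hard-thresholded wavelet density estimator, under restrictions on the threshold and on the coarsest and finest resolutions. We obtain a four-term formula that holds for every nonrandom choice of these parameters for which the estimator is consistent. The threshold may also increase with the level. The density is fixed and bounded, and has $r$ square-integrable derivatives outside a compact set of box dimension below $1/(2r+1)$. Its $r$th derivative is not identically zero and satisfies mild conditions on its tails and level sets. When the estimator is not oversmoothed, we deduce a necessary and sufficient condition for the two-term formula. We also find the critical threshold for finest resolutions up to order $n$. From order $n/\log n$ onwards it is governed by a Poisson rate function depending on the wavelet, and it exceeds the Gaussian value.

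*Key words and phrases.* Compound Poisson distribution, density estimation, large deviations, mean integrated squared error, threshold, wavelet.

## 1. Introduction

This paper determines, to first order, the MISE of a hard-thresholded wavelet density estimator as a function of all its smoothing parameters. These are the primary resolution $p$, the number $q$ of thresholded levels, and the threshold $\delta$. For a sample of size $n$ from a smooth density $f$, and a wavelet of order $r$, Hall and Patil (1995) proved that MISE is asymptotic to

$$A=n^{-1}p+\kappa^2(1-2^{-2r})^{-1}p^{-2r}\int (f^{(r)})^2, \tag{1.1}$$

where $\kappa$ depends on the wavelet. They also extended this to piecewise smooth $f$. Their proof requires $p,q\to\infty$ and, with $p_q=2^qp$,

$$p^{2r+1}\delta^2\to\infty,\qquad p_q\delta^2\to0,\qquad \delta\ge C(n^{-1}\log n)^{1/2}, \tag{1.2}$$

where $C>C_0=2\{r\sup f/(2r+1)\}^{1/2}$. These conditions exclude several natural choices: a fixed primary resolution, thresholds of order $n^{-1/2}$, and expansions carried to resolution $n/\log n$ or $n$.

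We remove all three conditions in (1.2). For the densities described in Section 2.2, and nonrandom thresholds that do not decrease with the level, we prove that

$$\mathrm{MISE}\sim n^{-1}p+B+V+J \tag{1.3}$$

whenever the estimator is consistent. The term $B$ is a weighted version of the classical squared bias. The term $V$ measures the noise that survives thresholding, and is given by a compound Poisson law. The term $J$ comes from the singularities of $f$, of which there may be uncountably many.

Formula (1.3) has three consequences. First, if $p\to\infty$ and $p^{2r+1}\delta^2\to\infty$, the conclusion of Hall and Patil holds if and only if $V+J=o(A)$. Secondly, when the finest resolution is $O(n)$ and of larger order than $nA$, we locate the threshold at which $V$ passes from negligible to dominant. This shows that $C=C_0$ cannot be allowed in (1.2), a case that Hall and Patil left open. Thirdly, under strong oversmoothing the bias contains a log-periodic factor, which corrects the case $\ell=0$ of their Proposition 2.1.

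Analogues of (1.1) have been found for other sampling schemes, including regression [Hall and Patil (1996)], censored data [Li (2003)] and weighted data [Cutillo, De Feis, Nikolaidou and Sapatinas (2014)]. They too concern parameter ranges in which surviving noise is negligible. Donoho, Johnstone, Kerkyacharian and Picard (1996), Delyon and Juditsky (1996) and Hall, Kerkyacharian and Picard (1998) treat other thresholds and large function classes, and obtain rates of convergence. The closest work on the size of the threshold is that of Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011). They prove an oracle inequality for a data-driven threshold of Bernstein type, and show with the uniform density and the Haar basis that its leading constant cannot be lowered. We know of no earlier asymptotic equivalent for MISE in density estimation that accounts for surviving noise at all resolutions.

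Several ideas used below have precedents. The Gaussian risk of hard thresholding was analysed by Donoho and Johnstone (1994). Its transfer to other distributions by moderate deviations goes back to Neumann and Spokoiny (1995). Kolaczyk (1999) and Herrick, Nason and Silverman (2001) pointed out that the normal approximation is poor at fine levels. Varron (2008) showed that the uniform error of linear wavelet estimators changes character at resolution $n/\log n$.

Section 2 states the results, and Section 3 contains the proofs.

## 2. Main results

### 2.1. Summary

Section 2.2 defines the estimator and the class of densities. The general formula is given in Section 2.3. Section 2.4 characterizes the validity of (1.1), Section 2.5 finds the critical threshold, and Section 2.6 treats oversmoothing.

### 2.2. Wavelets, estimators and densities

Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal basis of $L^2(\mathbb R)$. We assume throughout that they are bounded and vanish outside $[-L,L]$, where $L$ is an integer, and that for some $r\ge1$,

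$$\int y^k\psi(y)\,dy=0\quad(0\le k<r),\qquad \kappa=(r!)^{-1}\int y^r\psi(y)\,dy\ne0 .$$

For $p\ge1$ put $p_i=2^ip$, $\phi_j(x)=p^{1/2}\phi(px-j)$ and $\psi_{ij}(x)=p_i^{1/2}\psi(p_ix-j)$. Let $b_j=\int f\phi_j$ and $b_{ij}=\int f\psi_{ij}$. Write $\hat b_j$ and $\hat b_{ij}$ for the averages of $\phi_j$ and $\psi_{ij}$ over independent observations $X_1,\dots,X_n$ from $f$. With $T_\delta(y)=yI(|y|>\delta)$, the estimator is

$$\hat f=\sum_j\hat b_j\phi_j+\sum_{i=0}^{q-1}\sum_jT_{\delta_i}(\hat b_{ij})\psi_{ij}.$$

The parameters $p\ge1$, $q\ge0$ and $0\le\delta_0\le\dots\le\delta_{q-1}<\infty$ are nonrandom and depend on $n$ in an arbitrary way. We set $\delta_i=\infty$ for $i\ge q$. We write $\mathrm{ISE}=\int(\hat f-f)^2$, $\mathrm{MISE}=E(\mathrm{ISE})$ and $\alpha=2r/(2r+1)$.

Let $i_0$ be the least $i\ge0$ with $p_i^{2r+1}\delta_i^2\ge1$, and call $\bar p=p_{i_0}$ the *effective resolution*.

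We use the following conditions on $f$.

**(F1)** $m=\operatorname{ess\,sup}f<\infty$, and $f$ has weak derivatives of orders up to $r$ in $L^2(\mathbb R\setminus S)$. Here $S$ is a compact set, possibly empty, that can be covered by $O(h^{-d})$ intervals of length $h$ as $h\to0$, for some $0\le d<1/(2r+1)$.

**(F2)** With $a_k=\int_k^{k+1}(f^{(r)})^2$, we have $0<\sum_{k\in\mathbb Z}a_k^{1/(2r+1)}<\infty$.

**(F3)** For each $c\ne0$, the set $\{f^{(r)}=c\}$ differs by a null set from an open set, possibly empty.

The densities of Hall and Patil satisfy (F1) with $S$ finite, and satisfy (F2) unless $f^{(r)}=0$ almost everywhere. Indeed, if $f^{(r)}$ has monotone tails, integrating an $r$th difference of $f$ with step proportional to $|x|$ gives $f^{(r)}(x)=O(|x|^{-r-1})$. Condition (F3) holds if $f^{(r)}$ is piecewise monotone or piecewise analytic. It is not needed in Sections 2.4 and 2.5.

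### 2.3. The general formula

Let $N$ be standard normal with distribution function $\Phi$, and put $H(x)=\int_x^\infty z^2\,d\Phi(z)$. Define

$$w(u,t)=\Phi(t-u)-\Phi(-t-u)+u^{-2}\{H(t-u)+H(t+u)-2H(t)\},$$

extended by continuity to $u=0$, with $w(u,\infty)=1$. Put $\theta_i=\kappa p_i^{-r-1/2}f^{(r)}$ and $\tau=(f/n)^{1/2}$. The bias term is

$$B=\kappa^2\sum_{i=0}^\infty p_i^{-2r}\int_{f>0}(f^{(r)})^2\,w(\theta_i/\tau,\delta_i/\tau). \tag{2.1}$$

Let $Z_\lambda$ be the sum of the values of $\psi$ at the points of a Poisson process of rate $\lambda$ on the line. It has mean $0$ and variance $\lambda$. The noise term is

$$V=\sum_{i=0}^{q-1}p_i\int\nu_i\{f(x)\}\,dx,\qquad \nu_i(y)=E\big\{T_{\delta_i}(n^{-1}p_i^{1/2}Z_{ny/p_i})^2\big\}. \tag{2.2}$$

Call $\Delta_{ij}=[(j-L)/p_i,(j+L)/p_i]$ a *cell*. It is *singular* if it meets $S$, and *regular* otherwise. Let $\mathcal K_i$ be the set of singular $j$, and let $\sigma_{ij}^2=\operatorname{var}\hat b_{ij}$. The singular term is

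$$J=\sum_{i=0}^\infty\sum_{j\in\mathcal K_i}J_{ij},\qquad J_{ij}=b_{ij}^2P(|b_{ij}+\sigma_{ij}N|\le\delta_i). \tag{2.3}$$

**THEOREM 2.1.** *Assume* (F1), (F2) *and $\bar p\to\infty$.*

(i) *The ratio of* MISE *to $U=n^{-1}p+\bar p^{\,-2r}+V+J$ is bounded away from zero and infinity as $n\to\infty$.*

(ii) *If either* (F3) *holds or $p^{2r+1}\delta_0^2\to\infty$, then*

$$\mathrm{MISE}\sim n^{-1}p+B+V+J .$$

(iii) *If $p_q=O(n)$ and $\sum_{i<q}\delta_i^2=o(\mathrm{MISE})$, then $E|\mathrm{ISE}-\mathrm{MISE}|=o(\mathrm{MISE})$.*

**REMARK 2.1** (The condition on $\bar p$). We show at (3.10) that $\mathrm{ISE}\ge c\,\bar p^{\,-2r}$ for every sample and every choice of parameters. Hence $\bar p\to\infty$ is necessary for consistency. The theorem covers fixed $p$, and level-dependent thresholds proportional to $(i/n)^{1/2}$, such as those of Donoho, Johnstone, Kerkyacharian and Picard (1996) and Delyon and Juditsky (1996). Parts (i) and (ii) place no upper bound on $q$.

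**REMARK 2.2** (Size of the singular term). The value of $J$ depends on the position of $S$ relative to the grid, which is why (2.3) retains the true coefficients. By (3.1) and (3.2) below,

$$J\le C\sum_{i\ge0}p_i^d\min(p_i^{-1},\delta_i^2+n^{-1}).$$

If $\delta_{q-1}\le n^{-1/2+o(1)}$, this gives $J=O(p_q^{d-1})+o(n^{-\alpha})$. If $S$ is empty, then $J=0$.

### 2.4. Validity of the two-term formula

**THEOREM 2.2.** *Assume* (F1), (F2), *$p\to\infty$ and $p^{2r+1}\delta_0^2\to\infty$. Then $\mathrm{MISE}\sim A+V+J$, and the following are equivalent:*

(a) $E|\mathrm{ISE}-A|=o(A)$;

(b) $\mathrm{MISE}\sim A$;

(c) $V+J=o(A)$.

Statement (a) is the conclusion (2.6) of Hall and Patil.

### 2.5. The critical threshold

Suppose now that $q\ge1$ and $\delta_i=\delta$ for $i<q$. Let $s_*=p_{q-1}$ be the finest resolution used. Define

$$\Lambda(h)=\int(e^{h\psi}-1),\qquad \Lambda^*(u)=\sup_h\{hu-\Lambda(h)\},\qquad \Gamma(u)=\min\{\Lambda^*(u),\Lambda^*(-u)\}.$$

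The function $\Gamma$ is a continuous increasing bijection of $[0,\infty)$. We shall prove that $\Gamma(u)/u^2$ decreases strictly from the value $1/2$ at $0$, and that whenever $s_*=O(n)$,

$$V\le Cn^{-1}s_*(1+n\delta^2)\exp\{-nms_*^{-1}\Gamma(s_*^{1/2}\delta/m)\}. \tag{2.4}$$

Under (1.2) the exponent is asymptotic to $-n\delta^2/(2m)$, so $V=o(n^{-\alpha})$. This recovers the sufficient condition of Hall and Patil on the threshold.

**THEOREM 2.3.** *Assume* (F1), (F2), *$s_*=O(n)$ and $s_*/(nA)\to\infty$. Define $\delta_*$ by*

$$nms_*^{-1}\,\Gamma(s_*^{1/2}\delta_*/m)=\log\{s_*/(nA)\}. \tag{2.5}$$

*If $\liminf\delta/\delta_*>1$, then $V=o(A)$. If $\limsup\delta/\delta_*<1$, then $V/A\to\infty$ and $\mathrm{MISE}/A\to\infty$.*

**REMARK 2.3** (Three regimes). Let $p\asymp n^{1/(2r+1)}$, the order that minimizes $A$, and write $C_0=(2\alpha m)^{1/2}$, in agreement with (1.2).

If $s_*=o(n/\log n)$ and $s_*=n^{\beta+o(1)}$ with $\beta>1/(2r+1)$, then (2.5) gives the Gaussian value

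$$\delta_*^2\sim2m\{\beta-(2r+1)^{-1}\}n^{-1}\log n .$$

Thus the lower bound (2.10) of Hall and Patil is sharp for every $\beta$ in $(1/(2r+1),1)$.

If $s_*\sim cn/\log n$ with $c>0$, then

$$\delta_*\sim C(c)(n^{-1}\log n)^{1/2},\qquad C(c)=mc^{-1/2}\Gamma^{-1}(\alpha c/m).$$

Since $\Gamma(u)<u^2/2$, we have $C(c)>C_0$ for every $c$ and every wavelet.

Finally, $\log|\Lambda'(\pm h)|\sim h\operatorname{ess\,sup}(\pm\psi)$ as $h\to\infty$, and the derivative of $\Lambda^*$ is the inverse function of $\Lambda'$. So $\Gamma(u)\sim u\log u/\|\psi\|_\infty$ as $u\to\infty$. If $s_*\asymp n$, it follows that

$$\delta_*\sim\alpha\|\psi\|_\infty\,\frac{s_*^{1/2}}{n}\,\frac{\log n}{\log\log n}.$$

In this regime no fixed multiple of $(n^{-1}\log n)^{1/2}$ is large enough.

**REMARK 2.4** (The case $C=C_0$). Take $p\asymp n^{1/(2r+1)}$ and $\delta=C_0(n^{-1}\log n)^{1/2}$, and choose $q$ so that $c\le s_*n^{-1}\log n<2c$. For each fixed $c>0$, Remark 2.3 applied along subsequences gives $\mathrm{MISE}/A\to\infty$. The same is therefore true if $c=c_n\to0$ slowly enough. Then the first two conditions in (1.2) hold and the two-term formula fails. This answers in the negative the question of equality raised in Remark 2.4 of Hall and Patil.

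### 2.6. Oversmoothing

Write $\langle x\rangle$ for the fractional part of $x$, and put $\varpi(x)=|\kappa f^{(r)}(x)/\delta|^{2/(2r+1)}$.

**PROPOSITION 2.1.** *Assume* (F1), (F2), *and that $\{f^{(r)}=c\}$ is null for each $c\neq0$. Let $\delta_i=\delta$ for $i<q$, with $n\delta^2\to\infty$, $p^{2r+1}\delta^2\to0$ and $p_q^{2r+1}\delta^2\to\infty$. Then*

$$B\sim\frac{\delta^{2\alpha}}{1-2^{-2r}}\int_{f^{(r)}\neq0}|\kappa f^{(r)}(x)|^{2/(2r+1)}\,2^{-2r\langle\log_2\{p/\varpi(x)\}\rangle}\,dx. \tag{2.6}$$

*If also $V+J=o(\delta^{2\alpha})$, then $\mathrm{MISE}\sim B$.*

**REMARK 2.5** (Comparison with the earlier constant). The constant for $\ell=0$ in Proposition 2.1 of Hall and Patil omits the last factor of the integrand. The integral in (2.6) is a continuous periodic function of $\log_2(p\delta^{2/(2r+1)})$, and is always strictly smaller than the integral without that factor. The earlier constant is therefore too large. The hypotheses of both propositions hold, for example, if $f$ is proportional to $e^x$ on $[0,1]$, $p=\log n$, $p_q\asymp n^\beta$ with $\alpha<\beta<1$, and $\delta=2C_0(n^{-1}\log n)^{1/2}$.

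## 3. Proofs of Theorems 2.1–2.3 and Proposition 2.1

Positive constants $c,C,C_1,\dots$ do not depend on $n$, $i$, $j$ or the smoothing parameters. At level $i$ we write $s=p_i$. Define

$$Y_{ij}=\hat b_{ij}-b_{ij},\qquad R_{ij}=E\{T_{\delta_i}(\hat b_{ij})-b_{ij}\}^2,\qquad \mu_{ij}=\min(b_{ij}^2,\delta_i^2),$$

$$f_{ij}=\operatorname*{ess\,sup}_{\Delta_{ij}}f,\qquad \pi_{ij}=\int_{\Delta_{ij}}f,\qquad Q_{ij}=[j/s,(j+1)/s),$$

$$V_{ij}=s\int_{Q_{ij}}\nu_i\{f(x)\}\,dx,\qquad \nu_i^-=\inf_{m/2\le z\le m}\nu_i(z).$$

Thus $V=\sum_{i,j}V_{ij}$. We have

$$b_{ij}^2\le Cf_{ij}^2/s,\quad \sigma_{ij}^2\le f_{ij}/n,\quad V_{ij}\le f_{ij}/n,\quad \#\mathcal K_i\le Cs^d,\quad \sum_{i<q}p_i\nu_i^-\le CV. \tag{3.1}$$

The last bound holds because $\{f\ge m/2\}$ has positive measure. Considering separately whether or not $|\theta+y|>\delta$ gives

$$|\theta|\,I(|\theta|\le\delta/2)\le|T_\delta(\theta+y)-\theta|\le|y|+\min(|\theta|,\delta). \tag{3.2}$$

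In particular, $R_{ij}$ and $J_{ij}$ are at most $2\mu_{ij}+2\sigma_{ij}^2$.

If $[k,k+1]$ misses $S$, Sobolev's inequality bounds $f$ on this interval by $C(\int_k^{k+1}f+a_k^{1/2})$. This is summable in $k$ by (F2). Hence $F(x)=\operatorname{ess\,sup}_{|y-x|\le2L}f(y)$ is integrable. Since $f_{ij}\le F$ on $Q_{ij}$,

$$\sum_jf_{ij}\le Cs,\qquad\sum_j\min(f_{ij},\eta)\le s\,\omega(\eta), \tag{3.3}$$

where $\omega(\eta)=\int\min(F,\eta)\to0$ as $\eta\to0$.

We shall compare the sample with a Poisson process. Put $\lambda=n/s$. Let $u_1,\dots,u_k$ be those points $sX_l-j$ that lie in $[-L,L]$, so that $\hat b_{ij}=n^{-1}s^{1/2}\sum_l\psi(u_l)$. The law of this configuration has the following density with respect to the Poisson process of rate $\lambda z$ on $[-L,L]$:

$$\frac{n(n-1)\cdots(n-k+1)}{n^k}(1-\pi_{ij})^{n-k}e^{2L\lambda z}\prod_{l=1}^k\frac{f\{(u_l+j)/s\}}{z}\ \le\ e^{2L\lambda z}\Big(\frac{f_{ij}}z\Big)^k. \tag{3.4}$$

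The density is zero for $k>n$. The density of the Poisson process of rate $\lambda y$ obeys the same bound, with $y$ in place of $f_{ij}$. For the sample, and for Poisson processes of rate at most $\lambda m$, the configurations with exactly $k$ points contribute at most

$$Csn^{-2}k^2(2Lm\lambda)^k/k! \tag{3.5}$$

to the second moment of $n^{-1}s^{1/2}\sum_l\psi(u_l)$.

Finally, put $\rho(\theta,\sigma,\delta)=E\{T_\delta(\theta+\sigma N)-\theta\}^2$. Direct calculation gives, for $\sigma>0$,

$$\rho(0,\sigma,\delta)=2\sigma^2H(\delta/\sigma),\qquad D(\theta,\sigma,\delta):=\rho(\theta,\sigma,\delta)-\rho(0,\sigma,\delta)=\theta^2w(\theta/\sigma,\delta/\sigma).$$

Write $D_{ij}=D(b_{ij},\sigma_{ij},\delta_i)$.

**LEMMA 3.1.** (i) $|D(\theta,\sigma,\delta)|\le C\min(\theta^2,\delta^2)$.

(ii) *As $|u|\to\infty$, $w(u,t)=\Phi(t-|u|)+o(1)$ uniformly in $t\ge0$. If $t\to\infty$ and $u/t\to0$, then $w(u,t)\to1$.*

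(iii) *Suppose $\theta'/\theta\to1$, $\sigma'/\sigma\to1$ and $\delta/|\theta|\to a\in[0,\infty]$. If $a\ne1$ or $\theta'=\theta$, then $w(\theta'/\sigma',\delta/\sigma')-w(\theta/\sigma,\delta/\sigma)\to0$.*

PROOF. The last term of $w$ is at most $2/u^2$ in absolute value, and equals $\int_{-1}^1(1-|z|)H''(t+zu)\,dz$. The function $H''$ is continuous and vanishes at infinity. This proves (ii), and shows that $w$ is bounded and continuous on $\mathbb R\times[0,\infty]$. So $|D|\le C\theta^2$.

With $W=\theta+\sigma N$ we have

$$\rho(\theta,\sigma,\delta)-\sigma^2=E\{(W^2-2\sigma NW)I(|W|\le\delta)\}.$$

The event $|W|\le\delta$ confines $N$ to an interval of length $2\delta/\sigma$, and $|z|\Phi'(z)$ is bounded. The right-hand side is therefore $O(\delta^2)$, uniformly in $\theta$ and $\sigma$. This proves (i), the case $\sigma=0$ being trivial.

For (iii), pass to a subsequence along which $|\theta|/\sigma$ and $\delta/\sigma$ converge in $[0,\infty]$. If the first limit is finite, use continuity. Otherwise use (ii). When $a\neq1$, both weights tend to $I(a>1)$. When $\theta'=\theta$, use $\sup_x|\Phi(vx)-\Phi(x)|\to0$ as $v\to1$. □

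**LEMMA 3.2.** *Fix $\gamma,C>0$. Let $Y$ have mean zero and variance $\sigma^2\in(0,C]$. Suppose that $Y$ is either a sum of independent centred variables bounded by $Cn^{-\gamma}\sigma$, or a centred compound Poisson variable with jumps so bounded. Then, uniformly in such $Y$, in $|\theta|\le C$ and in $\delta\ge0$,*

$$E\{T_\delta(\theta+Y)-\theta\}^2=\{1+o(1)\}\rho(\theta,\sigma,\delta)+O(n^{-3}).$$

PROOF. We use the following form of Cramér's theorem, which is contained in Proposition 4.5 of Chen, Fang and Shao (2013). If $W$ has variance one and is a sum of independent centred variables bounded by $\varepsilon\le1$, then

$$P(W\ge x)/\Phi(-x)=1+O\{(1+x^3)\varepsilon\},\qquad 0\le x\le\varepsilon^{-1/3},$$

with an absolute constant. It extends to compound Poisson variables by taking weak limits.

Apply this for $x\le\log n$, and Bernstein's inequality for $x>\log n$. For some $\varepsilon_n\to0$ and all large $n$, we obtain

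$$|P(\pm Y>x\sigma)-\Phi(-x)|\le\varepsilon_n\Phi(-x)+n^{-3}e^{-|x|}$$

for $x\ge0$, and likewise with $\ge$ in place of $>$. Taking complements extends this to $x<0$. Integration by parts gives

$$E\{Y^2I(\pm Y>x\sigma)\}=\{1+o(1)\}\sigma^2H(x)+O(n^{-3})$$

for $x\ge0$. This also extends to $x<0$ by complements, since then $H(x)\ge1/2$.

By symmetry take $\theta\ge0$. The risk equals

$$\theta^2\{P(Y\le\delta-\theta)-P(Y<-\delta-\theta)\}+E\{Y^2I(Y>\delta-\theta)\}+E\{Y^2I(Y<-\delta-\theta)\}.$$

It therefore differs from $\rho$ by $o(1)[\rho+\theta^2\Phi\{(\delta-\theta)/\sigma\}]+O(n^{-3})$. When $\theta+\sigma N\le\delta$ we have $T_\delta(\theta+\sigma N)\le0$. Hence $\theta^2\Phi\{(\delta-\theta)/\sigma\}\le\rho$, and the lemma follows. □

The next lemma deals with cells in which the density is small. It is nonasymptotic, and holds at every resolution and threshold.

**LEMMA 3.3.** *There are $\eta_0,C>0$ such that, if $i<q$ and $f_{ij}\le\eta_0$, then*

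$$R_{ij}+V_{ij}\le C(\mu_{ij}+f_{ij}\nu_i^-).$$

PROOF. Fix $z\in[m/2,m]$. Write $\delta=\delta_i$, $Y=Y_{ij}$ and $\lambda=n/s$. A small constant $\varepsilon_0$ is chosen below.

*Case $s\delta^2\le\varepsilon_0$.* We first show that

$$\nu_i(z)\ge cn^{-1}\exp(-C_1n\delta^2). \tag{3.6}$$

If $n\delta^2\le z/2$, this follows from $\nu_i(z)\ge z/n-\delta^2$. Suppose that $n\delta^2>z/2$. For $t\ge1$, the variable $t^{-1/2}Z_t$ has mean zero, variance one and bounded fourth moment. The mean of its positive part is therefore bounded below, and the Paley–Zygmund inequality gives $P(Z_t>c_0t^{1/2})\ge c_0$ for some $c_0\in(0,1)$.

Let $k=\lceil n\delta^2/(c_0^2z)\rceil$. Then $k\le Cn\delta^2\le C\varepsilon_0\lambda\le\lambda z$ if $\varepsilon_0$ is small. Write $Z_{\lambda z}$ as a sum of $k$ independent copies of $Z_{\lambda z/k}$. With probability at least $c_0^k$ it exceeds $c_0(k\lambda z)^{1/2}\ge n\delta s^{-1/2}$. So $\nu_i(z)\ge\delta^2c_0^k$, which proves (3.6).

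Next let $\chi(h)=\log Ee^{hY}$ and $h_0=4C_1n\delta$. For $|h|\le h_0$, the variable $h\psi_{ij}(X_1)/n$ is bounded by a constant. Hence $\chi''(h)\le C_2f_{ij}/n$. Since $\chi(0)=\chi'(0)=0$,

$$E(Y^2e^{hY})=\{\chi''(h)+\chi'(h)^2\}e^{\chi(h)}\le C_2n^{-1}f_{ij}\exp(2C_2h^2f_{ij}/n).$$

Taking $h=\pm h_0$, and $\eta_0$ small, we get from (3.6)

$$E\{Y^2I(|Y|>\delta/2)\}\le2C_2n^{-1}f_{ij}\exp\{(32C_1^2C_2\eta_0-2C_1)n\delta^2\}\le Cf_{ij}\nu_i(z).$$

Also $R_{ij}\le4\mu_{ij}+2E\{Y^2I(|Y|>\delta/2)\}$. This is immediate if $|b_{ij}|\le\delta/2$, and follows from (3.2) otherwise. The same cumulant bound applied to $n^{-1}s^{1/2}Z_{\lambda y}$ gives $\nu_i(y)\le Cy\nu_i(z)$ for $y\le\eta_0$.

*Case $s\delta^2>\varepsilon_0$.* A configuration on which the threshold is exceeded has $k>n\delta/(s^{1/2}\|\psi\|_\infty)\ge c\lambda$ points, and $k\ge1$. On such configurations the bound in (3.4) is at most $(C_3f_{ij})^k\le C_3f_{ij}$, provided $\eta_0\le1/C_3$. So $E\{T_\delta(\hat b_{ij})^2\}\le C_3f_{ij}\nu_i(z)$, and likewise $\nu_i(y)\le C_3y\nu_i(z)$ for $y\le\eta_0$. By (3.1), $|b_{ij}|\le\delta$ if $\eta_0$ is small. Hence $R_{ij}\le2\mu_{ij}+2C_3f_{ij}\nu_i(z)$.

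In both cases, take the infimum over $z$. □

**PROOF OF THEOREM 2.1.** As in Hall and Patil, we start from the orthogonal decomposition

$$\mathrm{MISE}=E\sum_j(\hat b_j-b_j)^2+\sum_{i\ge0}\sum_jR_{ij}.$$

Let $B'=\sum_{i\ge0}\sum_{j\notin\mathcal K_i}D_{ij}$. Steps 1 and 2 compare $B'$ with $B$. Steps 3–6 show that $R_{ij}$ can be replaced by $D_{ij}+V_{ij}$ on regular cells, and by $J_{ij}+V_{ij}$ on singular cells, with total error $o(U)$. These replacements are exact for $i\ge q$, so those steps concern only $i<q$.

*Step 1. Bounds for the coefficients.* The $r$-fold primitive $\Psi$ of $\psi$ is bounded, is supported in $[-L,L]$, and satisfies $(-1)^r\int\Psi=\kappa$. On a regular cell, integration by parts gives

$$b_{ij}=(-1)^rs^{-r-1/2}\int\Psi(y)f^{(r)}\{(y+j)/s\}\,dy,\qquad b_{ij}^2\le Cs^{-2r}\int_{\Delta_{ij}}(f^{(r)})^2. \tag{3.7}$$

Let $g_i$ equal $s^{r+1/2}b_{ij}$ on $Q_{ij}$ for regular $j$, and zero elsewhere. Then

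$$g_i\to\kappa f^{(r)}\quad\text{in }L^2\text{ as }s\to\infty. \tag{3.8}$$

To see this, note that (3.7) defines linear maps $f^{(r)}\mapsto g_i$ that are bounded on $L^2$ uniformly in $s$. They converge to multiplication by $\kappa$ on continuous compactly supported functions, since the omitted intervals have total length $O(s^{d-1})$.

For $i<i_0$, monotonicity of the thresholds gives $\delta_i^2\le C\bar p^{\,-2r-1}$. Put $a_k'=\sum_{|l-k|\le L+1}a_l$. By (3.7), the sum of $\mu_{ij}$ over regular $j$ with $j/s\in[k,k+1)$ is at most

$$C\min(s\,\bar p^{\,-2r-1},\,a_k's^{-2r}).$$

Summing the two geometric series over $i<i_0-K$ gives at most $C\bar p^{\,-2r}\min\{2^{-K},(a_k')^{1/(2r+1)}\}$. For $i\ge i_0$ we use $\sum_{j\notin\mathcal K_i}b_{ij}^2\le Cs^{-2r}$. By (F2) and dominated convergence in $k$,

$$\sum_{i\ge0}\sum_{j\notin\mathcal K_i}\mu_{ij}\le C\bar p^{\,-2r},\qquad\sum_{|i-i_0|>K}\sum_{j\notin\mathcal K_i}\mu_{ij}\le\varepsilon_K\,\bar p^{\,-2r}, \tag{3.9}$$

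where $\varepsilon_K\to0$ as $K\to\infty$. The same argument proves (3.9) with the inner sum replaced by $s\int\min(\theta_i^2,\delta_i^2)$. By Lemma 3.1(i), $|B|+|B'|\le C\bar p^{\,-2r}$.

At level $i=i_0+K$ we have $s\ge2^K$ and $s^{r+1/2}\delta_i\ge2^K$. For a large fixed $K$, (3.2) and (3.8) therefore give

$$\mathrm{ISE}\ge s^{-2r}\int g_i^2\,I(|g_i|\le2^{K-1})\ge c\,\bar p^{\,-2r}. \tag{3.10}$$

This bound does not use $\bar p\to\infty$.

We also have

$$n^{-\alpha}=O(U). \tag{3.11}$$

Put $n_1=(4n/m)^{1/(2r+1)}$. If $p\ge n_1$ or $\bar p<2n_1$, then (3.11) is clear. Otherwise there is an $i<i_0$ with $n_1\le p_i<2n_1$. For this $i$ we have $\delta_i^2\le m/(4n)$, so $\nu_i^-\ge m/(4n)$ and $V\ge cn_1/n$.

*Step 2. Bound for $B'-B$.* Under either hypothesis in part (ii), we claim that

$$B'-B=o(\bar p^{\,-2r}). \tag{3.12}$$

By (3.9) and its integral version, it suffices to treat one level $i=i_0+k\ge0$, with $k$ fixed. Pass to a subsequence along which $g_i\to\kappa f^{(r)}$ almost everywhere and $s^{r+1/2}\delta_i\to a\in[0,\infty]$. Since $w$ is bounded and $g_i^2\to\kappa^2(f^{(r)})^2$ in $L^1$, it is enough to show that

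$$w(b_{ij}/\sigma_{ij},\delta_i/\sigma_{ij})-w\{\theta_i(x)/\tau(x),\delta_i/\tau(x)\}\to0,\qquad j=\lfloor sx\rfloor,$$

for almost every $x$ with $f^{(r)}(x)\ne0$.

Weak derivatives vanish almost everywhere on $\{f=0\}$, and $S$ is null. So we may suppose that $x\notin S$ and $f(x)>0$. Then $\sigma_{ij}/\tau(x)\to1$ and $b_{ij}/\theta_i(x)\to1$. Lemma 3.1(iii) applies if $|\kappa f^{(r)}(x)|\ne a$. This settles the case $p^{2r+1}\delta_0^2\to\infty$, in which $a=\infty$.

Under (F3), almost every remaining $x$ has a neighbourhood on which $f^{(r)}$ equals $f^{(r)}(x)$ almost everywhere. Then $b_{ij}=\theta_i(x)$ for large $n$ by (3.7), and Lemma 3.1(iii) applies again.

*Step 3. Bounds for the linear part and the coarsest levels.* Let $\zeta_l=(\phi_j(X_l)-b_j)_j$, a centred random element of $\ell^2$, and put

$$W_0=\sum_j(\hat b_j-b_j)^2=n^{-2}\Big\|\sum_l\zeta_l\Big\|^2.$$

The function $\sum_j\phi(\cdot-j)^2$ is bounded and periodic with mean one. By Fejér's lemma, $E\|\zeta_1\|^2\sim p$ as $p\to\infty$. For all $p\ge1$ we have $\|\zeta_1\|^2\le Cp$. The covariance operator of $\zeta_1$ has norm at most $m$, so the inner product of $\zeta_1$ and $\zeta_2$ has second moment at most $Cp$. Expanding the square and using (3.11),

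$$EW_0=n^{-1}p+o(U),\qquad\operatorname{var}W_0\le C(n^{-3}p^2+n^{-2}p). \tag{3.13}$$

Fix $\eta\in(0,\eta_0]$. Choose a constant $s_0$ so large that, for $s\ge s_0$, every $\pi_{ij}$ is at most $1/2$, and both $f\ge\eta/2$ and $n\sigma_{ij}^2\ge\eta/4$ hold on every regular cell with $f_{ij}>\eta$. This is possible because $f'\in L^2(\mathbb R\setminus S)$, so that $f$ oscillates by $O(s^{-1/2})$ on a regular cell.

There are boundedly many levels with $s<s_0$, and for these $i_0-i\to\infty$. They contain boundedly many singular cells, each with $\mu_{ij}\le C\bar p^{\,-2r-1}$. By (3.1)–(3.3) and (3.9), their contributions to each of $\sum R_{ij}$, $B'$, $V$ and $J$ are $o(\bar p^{\,-2r})+O(n^{-1})=o(U)$. From now on $s\ge s_0$.

*Step 4. Bounds for singular cells.* Choose $\gamma>0$ with $d+2\gamma<1/(2r+1)$. There are $O(n^d\log n)$ singular cells with $s\le n$, and each has $V_{ij}\le m/n$. If $nb_{ij}^2\le n^{2\gamma}$, then $R_{ij}$ and $J_{ij}$ are $O(n^{2\gamma-1})$.

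Suppose instead that $nb_{ij}^2>n^{2\gamma}$. The Cauchy–Schwarz inequality gives $b_{ij}^2\le\pi_{ij}\int f\psi_{ij}^2$, whence

$$n\sigma_{ij}^2\ge b_{ij}^2(\pi_{ij}^{-1}-1)\ge csb_{ij}^2 .$$

The summands of $Y_{ij}$ are therefore bounded by $Cs^{1/2}/n\le Cn^{-\gamma}\sigma_{ij}$. Since $0\le\rho(b_{ij},\sigma_{ij},\delta_i)-J_{ij}\le\sigma_{ij}^2$, Lemma 3.2 gives $R_{ij}=\{1+o(1)\}J_{ij}+O(n^{-1})$. By (3.11), the total error from singular cells with $s\le n$ is

$$o(J)+O(n^{d+2\gamma-1}\log n)=o(U).$$

If $s>n$, then $\lambda<1$. Use (3.4) for configurations with one point and (3.5) for those with more. Together with $b_{ij}^2\le C/s$, this yields

$$R_{ij}+J_{ij}+V_{ij}\le C(s^{-1}+\nu_i^-).$$

By (3.1), the sum over these singular cells is at most $Cn^{d-1}(1+V)=o(U)$.

*Step 5. Bounds for regular cells with $f_{ij}\le\eta$.* At level $i$, the sum of $\mu_{ij}$ over these cells is at most $s^{-2r}\int_{f\le\eta}g_i^2$. Use this and (3.8) when $|i-i_0|\le K$, and (3.9) otherwise. Lemmas 3.1(i) and 3.3, with (3.1) and (3.3), then give

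$$\limsup_{n\to\infty}U^{-1}\sum(R_{ij}+|D_{ij}|+V_{ij})\le C\varepsilon_K+C_K\int_{f\le\eta}(f^{(r)})^2+C\omega(\eta), \tag{3.14}$$

where the sum is over the cells in question and the constants do not depend on $\eta$. The right-hand side tends to zero as $\eta\to0$ and then $K\to\infty$.

*Step 6. Bounds for regular cells with $f_{ij}>\eta$.* Constants in this step may depend on $\eta$. By (3.3) there are $O(s)$ such cells at each level. Uniformly for $x\in Q_{ij}$ and $x'\in\Delta_{ij}$,

$$f(x')/f(x)=1+O(s^{-1/2}),\qquad\sigma_{ij}/\tau(x)=1+O(s^{-1/2}). \tag{3.15}$$

Suppose first that $s\le n^{4/5}$. Lemma 3.2, with $\gamma=1/10$, gives

$$R_{ij}=\{1+o(1)\}\{D_{ij}+\rho(0,\sigma_{ij},\delta_i)\}+O(n^{-3}),$$

$$\nu_i\{f(x)\}=\{1+o(1)\}\rho\{0,\tau(x),\delta_i\}+O(n^{-3}).$$

If $s\ge(\log n)^5$, then $\rho(0,\sigma_{ij},\delta_i)=\{1+o(1)\}V_{ij}+O(n^{-3})$. When $\delta_i/\sigma_{ij}\le\log n$, this follows from (3.15) and the inequality $|H'(t)|\le tH(t)$ for $t\ge0$. Otherwise both sides are $O(n^{-3})$. The levels with $s<(\log n)^5$ contribute $O\{n^{-1}(\log n)^5\}$ to the sums of $\rho(0,\sigma_{ij},\delta_i)$ and $V_{ij}$. Since $\sum(|D_{ij}|+V_{ij})=O(U)$, the cells with $s\le n^{4/5}$ produce a total error $o(U)$.

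Suppose next that $s>n^{4/5}$, so that $\lambda<n^{1/5}$. Take $z=f(x)$ in (3.4). For $k\le n^{1/4}$, the quantities

$$k^2/n,\qquad k\pi_{ij},\qquad n\pi_{ij}^2,\qquad |n\pi_{ij}-2L\lambda z|=O(\lambda s^{-1/2}),\qquad ks^{-1/2}$$

all tend to zero uniformly. By (3.15), the density in (3.4) is then $1+o(1)$ uniformly. Moreover, for large $n$,

$$\sum_{k>n^{1/4}}\frac{k^2(2Lm\lambda)^k}{k!}\le C\lambda^3\sum_{k>n^{1/4}}\Big(\frac{C\lambda}{k-3}\Big)^{k-3}\le\lambda^3n^{-3}.$$

Using (3.5) and averaging over $x\in Q_{ij}$, we obtain

$$E\{T_{\delta_i}(\hat b_{ij})^2\}=\{1+o(1)\}V_{ij}+O(n^{-2}s^{-2}).$$

The remainders sum to $O(n^{-2})$, however large $q$ is. By (3.7), the sums of $b_{ij}^2$ and $|D_{ij}|$ over these cells are $O(n^{-8r/5})=o(U)$. Minkowski's inequality gives

$$\Big|\Big(\sum R_{ij}\Big)^{1/2}-\Big(\sum E\{T_{\delta_i}(\hat b_{ij})^2\}\Big)^{1/2}\Big|\le\Big(\sum b_{ij}^2\Big)^{1/2}.$$

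So these cells also produce a total error $o(U)$.

*Step 7. Conclusion of parts* (i) *and* (ii). Combine Steps 3–6 and let $\eta\to0$ in (3.14). This proves

$$\mathrm{MISE}=n^{-1}p+B'+V+J+o(U). \tag{3.16}$$

Since $|B'|\le C\bar p^{\,-2r}$, we have $\mathrm{MISE}=O(U)$ and $U\le\mathrm{MISE}+C\bar p^{\,-2r}+o(U)$. With (3.10), this proves (i). Part (ii) follows from (i), (3.12) and (3.16).

*Step 8. Bound for the variance of* ISE. Let $\ell_{ij}=\{T_{\delta_i}(\hat b_{ij})-b_{ij}\}^2$. Levels $i\ge q$ are nonrandom. Levels with $s<s_0$ make a nonnegative contribution with mean $o(U)$. Consider one of the other levels.

Let $X_l^{(j)}$ equal $X_l$ if $X_l\in\Delta_{ij}$, and a fixed symbol otherwise. Suppose that $|j-j'|\ge2L$. Functions $g(X_1^{(j)})$ and $h(X_1^{(j')})$ may be shifted so as to vanish at the symbol. Their covariance is then $-Eg\,Eh$, and $(Eg)^2\le\pi_{ij}(1-\pi_{ij})^{-1}\operatorname{var}g$, with a similar bound for $h$. So the maximal correlation of $X_1^{(j)}$ and $X_1^{(j')}$ is at most $2(\pi_{ij}\pi_{ij'})^{1/2}$.

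For independent copies of a pair of variables, the maximal correlation between the two resulting vectors equals that of a single pair [Witsenhausen (1975)]. The same bound therefore applies to the correlation of $\ell_{ij}$ and $\ell_{ij'}$. Since $\sum_j\pi_{ij}=2L$, and each $j$ has fewer than $4L$ indices $j'$ with $|j-j'|<2L$, the Cauchy–Schwarz inequality yields

$$\operatorname{var}\Big(\sum_j\ell_{ij}\Big)\le C\sum_jE\ell_{ij}^2 .$$

Put $x_0=n^{\gamma-1/2}$, with $\gamma$ as in Step 4. By (3.2),

$$\ell_{ij}^2\le4(\delta_i^2+x_0^2)\ell_{ij}+16Y_{ij}^4I(|Y_{ij}|>x_0).$$

As $s=O(n)$, Rosenthal's inequality gives $EY_{ij}^{2k}\le C_kf_{ij}n^{-k}$ for every integer $k\ge1$. Taking $k$ large and using (3.3), the means of the last terms sum over $j$ to $O(n^{-4})$. Adding standard deviations over the $q=O(\log n)$ levels gives at most

$$C\Big\{\Big(\sum_{i<q}\delta_i^2+qx_0^2\Big)\mathrm{MISE}\Big\}^{1/2}+Cqn^{-2}=o(U).$$

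By (3.11) and (3.13), $\operatorname{var}W_0=o(U^2)$. This proves (iii). □

**PROOF OF THEOREM 2.2.** Here $\bar p=p$ for large $n$. Put $A_1=A-n^{-1}p$. We show that $B=A_1+o(A)$ by considering subsequences. If $p^{2r+1}/n\to\infty$, both $B$ and $A_1$ are $O(p^{-2r})=o(n^{-1}p)$. If $p^{2r+1}=O(n)$, then $n\delta_0^2\to\infty$ and $\theta_i/\delta_i\to0$ pointwise. Every weight in (2.1) then tends to one by Lemma 3.1(ii), and dominated convergence gives $B\sim A_1$.

Theorem 2.1(ii) now yields $\mathrm{MISE}\sim A+V+J$. So (b) and (c) are equivalent, and clearly (a) implies (b).

Assume (b). By (3.13), $E|W_0-n^{-1}p|=o(A)$. Hence $W_1=\mathrm{ISE}-W_0$ has mean $A_1+o(A)$. By (3.2) and (3.8), $W_1$ has the nonrandom lower bound

$$\sum_{i\ge0}p_i^{-2r}\int g_i^2\,I(|g_i|\le p^{r+1/2}\delta_0/2)\sim A_1 .$$

The excess of $W_1$ over this bound is nonnegative and has mean $o(A)$. This proves (a). □

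**PROOF OF (2.4) AND THEOREM 2.3.** We have $\log Ee^{hZ_\lambda}=\lambda\Lambda(h)$, with $\Lambda\ge0$, $\Lambda'(0)=0$ and $\Lambda''(0)=1$. Since $\psi$ takes both signs, $\Lambda'$ is an increasing bijection of $\mathbb R$. Since $\psi(e^{h\psi}-1)$ has constant sign,

$$\Lambda''(h)\le1+\|\psi\|_\infty|\Lambda'(h)|. \tag{3.17}$$

The function $\Lambda_2(h)=\Lambda(h)/h^2=\int_0^1(1-t)\Lambda''(th)\,dt$ is strictly convex. With $u=\Lambda'(h)\neq0$,

$$\frac{d}{du}\frac{\Lambda^*(u)}{u^2}=\frac{2\Lambda(h)-h\Lambda'(h)}{u^3}=-\Big(\frac hu\Big)^3\Lambda_2'(h).$$

As $h/u>0$, the function $\Lambda^*(u)/u^2$, given the value $1/2$ at $0$, is strictly quasiconcave on $\mathbb R$. The smaller of its values at $\pm u$ is $\Gamma(u)/u^2$, which therefore decreases strictly from $1/2$. Convexity of $\Lambda^*$ gives $\Gamma(tu)\ge t\Gamma(u)$ for $t\ge1$. Together these imply $\Gamma(u)\ge\Gamma(1)\min(u,u^2)$.

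At level $i<q$, now put $\lambda=nm/s$ and $u=s^{1/2}\delta/m$. Then $\lambda\ge c$ and $\lambda u^2=n\delta^2/m$. Choose $h$ with $\Lambda'(h)=\pm u$. For $\lambda'\le\lambda$, (3.17) gives

$$E\{Z_{\lambda'}^2I(\pm Z_{\lambda'}>\lambda u)\}\le\{\lambda'\Lambda''(h)+\lambda'^2u^2\}e^{\lambda'\Lambda(h)-|h|\lambda u}\le C\lambda'(1+n\delta^2)e^{-\lambda\Gamma(u)}.$$

Thus $\nu_i(y)\le Cn^{-1}y(1+n\delta^2)e^{-\lambda\Gamma(u)}$ for $y\le m$. The exponent $\lambda\Gamma(u)=(n\delta^2/m)\Gamma(u)/u^2$ is smallest at $s=s_*$. Summing over levels proves (2.4).

Let $G=\log\{s_*/(nA)\}$, $\lambda_*=nm/s_*$ and $u_*=s_*^{1/2}\delta_*/m$, so that $\lambda_*\Gamma(u_*)=G\to\infty$. The bounds on $\Gamma$, and $\lambda_*\ge c$, give $cG\le n\delta_*^2\le CG^2$. Since $V$ is nonincreasing in $\delta$, it suffices to consider $\delta=(1\pm\varepsilon)\delta_*$ with $0<\varepsilon<1$. For the plus sign, (2.4) gives

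$$V\le CAG^2e^{-\varepsilon G}=o(A).$$

For the minus sign, let $y\in[(1-\varepsilon')m,m]$, and redefine $\lambda=ny/s_*$ and $u=s_*^{1/2}\delta/y$. Take $\varepsilon'>0$ so small that $(1+2\varepsilon')u\le(1-\varepsilon/2)u_*$ for all such $y$. Uniformly in $y$ we have $\lambda u^2\to\infty$, and hence $\lambda u\to\infty$.

Tilt the law of $Z_\lambda$ exponentially with the parameter $h$ for which $\Lambda'(h)=\pm(1+\varepsilon')u$. The tilted mean is $\pm(1+\varepsilon')\lambda u$. By (3.17), the tilted variance is $O\{\lambda(1+u)\}=o(\lambda^2u^2)$. So the event $\lambda u<\pm Z_\lambda<(1+2\varepsilon')\lambda u$ has tilted probability at least $1/2$ for large $n$. Undoing the tilt and choosing the better sign, we get

$$P(|Z_\lambda|>\lambda u)\ge\tfrac12\exp[-\lambda\Gamma\{(1+2\varepsilon')u\}]\ge\tfrac12e^{-(1-\varepsilon/2)G}.$$

The set $\{f\ge(1-\varepsilon')m\}$ has positive measure, so

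$$V\ge cs_*\delta^2e^{-(1-\varepsilon/2)G}=cA\,n\delta^2e^{\varepsilon G/2}.$$

Hence $V/A\to\infty$. The hypotheses imply $A\to0$, and so $p\to\infty$. Theorem 2.1(i) then gives $\mathrm{MISE}/A\to\infty$. □

**PROOF OF PROPOSITION 2.1.** Here $\bar p\asymp\delta^{-2/(2r+1)}\to\infty$ and $q-i_0\to\infty$. Fix $k$, let $i=i_0+k$, and pass to a subsequence along which $p_i^{r+1/2}\delta\to a\in(0,\infty)$. For almost every $x$ with $f^{(r)}(x)\ne0$, we have $|\theta_i|/\tau\to\infty$ and $|\kappa f^{(r)}|\ne a$. Lemma 3.1(ii) gives

$$w(\theta_i/\tau,\delta/\tau)-I(|\theta_i|\le\delta)\to0 .$$

The inequality $|\theta_i|\le\delta$ is equivalent to $p_i\ge\varpi$. By dominated convergence and the integral version of (3.9),

$$B=\kappa^2\int(f^{(r)})^2\sum_{i\ge0}p_i^{-2r}I(p_i\ge\varpi)+o(\delta^{2\alpha}).$$

If $\varpi(x)\ge p$, the first $p_i$ that is at least $\varpi(x)$ equals $\varpi(x)2^{\langle\log_2\{p/\varpi(x)\}\rangle}$. Summing the geometric series then gives the expression in (2.6).

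For each $x$ with $f^{(r)}(x)\ne0$, we have $\varpi(x)\ge p$ eventually. After division by $\delta^{2\alpha}$, both integrands are dominated by $C|f^{(r)}|^{2/(2r+1)}$, which is integrable by (F2) and Jensen's inequality. The integral in (2.6) is bounded away from zero, so (2.6) follows. Finally, $n^{-1}p=o(\delta^{2\alpha})$, and the last assertion follows from Theorem 2.1(ii). □

## References

CHEN, L. H. Y., FANG, X. and SHAO, Q.-M. (2013). From Stein identities to moderate deviations. *Ann. Probab.* **41** 262–293.

CUTILLO, L., DE FEIS, I., NIKOLAIDOU, C. and SAPATINAS, T. (2014). Wavelet density estimation for weighted data. *J. Statist. Plann. Inference* **146** 1–19.

DELYON, B. and JUDITSKY, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

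DONOHO, D. L., JOHNSTONE, I. M., KERKYACHARIAN, G. and PICARD, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

HALL, P., KERKYACHARIAN, G. and PICARD, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

HALL, P. and PATIL, P. (1995). Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. *Ann. Statist.* **23** 905–928.

HALL, P. and PATIL, P. (1996). On the choice of smoothing parameter, threshold and truncation in nonparametric regression by non-linear wavelet methods. *J. Roy. Statist. Soc. Ser. B* **58** 361–377.

HERRICK, D. R. M., NASON, G. P. and SILVERMAN, B. W. (2001). Some new methods for wavelet density estimation. *Sankhyā Ser. A* **63** 394–411.

KOLACZYK, E. D. (1999). Wavelet shrinkage estimation of certain Poisson intensity signals using corrected thresholds. *Statist. Sinica* **9** 119–135.

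LI, L. (2003). Non-linear wavelet-based density estimators under random censorship. *J. Statist. Plann. Inference* **117** 35–58.

NEUMANN, M. H. and SPOKOINY, V. G. (1995). On the efficiency of wavelet estimators under arbitrary error distributions. *Math. Methods Statist.* **4** 137–166.

REYNAUD-BOURET, P., RIVOIRARD, V. and TULEAU-MALOT, C. (2011). Adaptive density estimation: a curse of support? *J. Statist. Plann. Inference* **141** 115–139.

VARRON, D. (2008). Some asymptotic results on density estimators by wavelet projections. *Statist. Probab. Lett.* **78** 2517–2521.

WITSENHAUSEN, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28** 100–113.
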